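\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newcommand{\mS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Expl}{\mathrm{Expl}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\oT}{\overline T}
\newcommand{\uT}{\underline T}
\newcommand{\oU}{\overline U}
\newcommand{\uU}{\underline U}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\title{Gap-Dependent Bounds for General-Sum Turn-Based Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap-dependent logarithmic regret is known for Markov decision processes and for zero-sum turn-based games. For general-sum stochastic games, the known bounds on the Nash regret over $K$ episodes grow like $\sqrt K$. We prove a logarithmic bound for general-sum turn-based games with any number $n$ of players. With $S$ states, $A$ actions and horizon $H$, the coefficient of $\log K$ is $\mathcal O(SA\log(2H/\Delta)/\Delta^2)$. Here $\Delta$ is an unknown margin that is at least the minimal gap of backward induction. This coefficient is optimal up to its logarithmic factor, and the familiar $1/\gap$ dependence is impossible even with two players and two steps. Our algorithm takes polynomial time for every fixed $n$. When $n$ is part of the input, no polynomial-time learner can use the gap to improve the exponent of $\sqrt K$ with a polynomial coefficient, unless $\mathsf{NP}=\mathsf{RP}$.
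\end{abstract}

\tableofcontents

\section{Introduction}
Worst-case regret bounds in reinforcement learning grow like $\sqrt K$ in the number of episodes. If every wrong action is wrong by a definite amount, a learner can do much better. In a Markov decision process (MDP), the regret then grows like $\log K$ divided by the minimal sub-optimality gap \cite{SJ19,YYD21}.

Dou, Yang, Wang and Du \cite{DYWD21} carried this phenomenon to zero-sum turn-based games. Their idea is to let the maximizer act greedily on an upper estimate of the value while the minimizer acts greedily on a lower estimate. The errors of both players are then bounded by the confidence width along the trajectory that is actually played. Widths below the gap are clipped away, and the rest are counted by peeling.

We study \textbf{general-sum} turn-based games, where each of $n$ players has its own payoff. The standard measure here is the \textbf{Nash regret}: the sum over episodes of the largest amount that one player could gain by deviating. The best previous bound that we know is of order $\sqrt K$ \cite{LYBJ21}. Does a gap make it logarithmic, with a coefficient polynomial in the size of the game?

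The obstacle is that general-sum backward induction is discontinuous. A small change in one player's incentives flips that player's action, and this changes another player's value by a constant. The effect can cascade from a state that is visited exponentially rarely all the way to the root. As a result, the backward-induction equilibrium can take $2^{\Omega(H)}$ episodes to learn even when all gaps are constant (Proposition~\ref{prop:chain}). The answer to the question is nevertheless positive. Our contributions are as follows.

\begin{itemize}
\item We define the \emph{margin} $\Delta$ of a general-sum turn-based game. It is at least the minimal gap, and it is positive for almost every game. Without knowing $\Delta$, our algorithm has expected Nash regret
\[\mathcal O\left(\frac{SA\,(S+\log(nSAK))}{\Delta^2}\log\frac{2H}{\Delta}\right).\]
It takes polynomial time for every fixed number of players (Theorem~\ref{thm:upper}).

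\item We prove an $\Omega(SA\log K/\Delta^2)$ lower bound for two players (Theorem~\ref{thm:lower}). We also prove an $\Omega(1/\gap_{\min}^2)$ lower bound when backward induction has a gap at every state (Theorem~\ref{thm:square}). Thus the single-agent dependence on the gap does not survive.

\item For a growing number of players, we show that regret $\mathrm{poly}(n,S,A,H,1/\gap_{\min})\,K^{1/2-\alpha}$ is unattainable in polynomial time unless $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm:hard}). In contrast, a known game is solved in polynomial time by backward induction.
\end{itemize}

On the technical side, we do not try to identify the backward-induction equilibrium. We look for any plan that is held in place by threats with room to spare. The strongest threat against player $i$ is the value of a zero-sum turn-based game between $i$ and everyone else. This value is stable under perturbation, and the upper-versus-lower self-play of \cite{DYWD21} tests it. The learner runs such a test only after reaching a point where it cannot certify the plan. Clipping and peeling then bound the number of tests.

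\section{Related Works}
\paragraph{Gap-dependent regret} Clipping is due to \cite{SJ19}, and the peeling analysis of Q-learning is due to \cite{YYD21}. The closest work to ours is \cite{DYWD21}. It treats two players with opposite payoffs, and it bounds the distance between the played value and the minimax value. Instance-dependent logarithmic and polylogarithmic bounds are also known for zero-sum matrix games \cite{ILTW25,ILMTW26,Zha26}. The ``Nash regret'' of \cite{Zha26} is a shortfall against the minimax value, which is a different quantity from ours.

\paragraph{General-sum stochastic games} Multi-Nash-VI \cite{LYBJ21} has Nash regret $\widetilde{\mathcal O}(\sqrt K)$ with a coefficient polynomial in the size of the game. V-learning \cite{JLWY21} finds correlated and coarse correlated equilibria. In leader--follower games, \cite{BJWX21} showed that discontinuous best responses obstruct the learning of Stackelberg values. We know of no earlier logarithmic Nash regret bound for general-sum turn-based stochastic games.

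\paragraph{Threats and promised values} Enforcing a plan by minimax threats is classical \cite{TR97,LS05}. So is dynamic programming over sets of promised payoff vectors \cite{APS90}; see \cite{ZCC23} for known turn-based games. Our certificates are in the spirit of \cite{DLWB19}, and bonuses of order $1/N$ appear in \cite{MDJ21}. Our hardness proof uses one player per clause, as in \cite{Umm08}. It simulates a learner without knowing the hidden solution, as in \cite{KLLM22}.

\section{Preliminaries and Notations}
\paragraph{Setting of general-sum turn-based games} There are $n$ players and a set $\mS$ of $S$ states, with initial state $s_1$. Each state $s$ has an owner $I(s)\in[n]$, a level in $[H]$, and at most $A$ actions. These data are known. Each state-action pair $x=(s,a)$ has an unknown distribution $P_x$ over \emph{outcomes}. An outcome is either a state of higher level or a vector $y\in\{0,1\}^n$. The latter ends the episode and pays $y_i$ to player $i$. We write $P_xg$ for the mean of a function $g$ of the outcome.

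Payoffs in $[0,1]$ reduce to this form by randomized rounding. So do rewards at every step: stop at step $h$ with probability $1/(H-h+1)$ and pay that step's reward. The learner can simulate this from a full episode, and it divides the values at step $h$ by $H-h+1$.

\paragraph{Strategies and Nash regret} A strategy maps each history of states and actions that ends in one of the player's states to a distribution over actions. A \emph{profile} $\sigma$ has one strategy per player, and the players randomize independently. Let $V_i^\sigma$ be the expected payoff of player $i$, and let $V_i^\sigma(h)$ be this payoff starting from history $h$. In episode $k$, the learner chooses $\sigma^k$ and observes the trajectory and the payoffs. Define
\[\Expl(\sigma)=\max_i\max_{\sigma_i'}\big(V_i^{\sigma_i',\sigma_{-i}}-V_i^\sigma\big),\qquad \Reg(K)=\sum_{k=1}^K\Expl(\sigma^k).\]
The inner maximum is attained by a deterministic strategy. Our algorithm plays deterministic history-dependent profiles, and our lower bounds hold for all profiles.

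\paragraph{Minimal gap} In backward induction, the owner of each state picks the action that maximizes its own value $Q_{I(s)}^*(s,a)$. If every maximizer is unique, let $\gap_{\min}$ be the smallest difference between the best and second-best values at any state, capped at $1$. Otherwise let $\gap_{\min}=0$.

\paragraph{Threat values and margin} Let $U_i$ be the value of the zero-sum game in which all other players oppose $i$:
\begin{equation}\label{eq:threat}
U_i(y)=y_i,\qquad U_i(x)=P_xU_i,\qquad U_i(s)=\begin{cases}\max_aU_i(s,a)&\text{if }I(s)=i,\\ \min_aU_i(s,a)&\text{otherwise.}\end{cases}
\end{equation}
The \emph{margin} of the game is
\[\Delta=\min\Big\{1,\ \max_\pi\ \min_{h}\ \min_{a\ne\pi(h)}\big[V^\pi_{I(s)}(h)-U_{I(s)}(s,a)\big]\Big\}.\]
Here $\pi$ ranges over deterministic profiles, $h$ ranges over unfinished histories of positive probability under $\pi$, and $s$ is the last state of $h$.

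Induction on the level gives $U_i\le Q_i^*$. Hence $\Delta\ge\gap_{\min}$, as witnessed by the backward-induction profile. A tie in backward induction forces one of finitely many nonzero polynomials in $(P_x)_x$ to vanish, so $\Delta>0$ for almost every game. Ties off the path of $\pi$ do not affect the margin. Exact ties on the path can make it zero, unlike the minimal positive gap of \cite{DYWD21}.

\paragraph{Mathematical notations} We write $\clip[t\,|\,u]=t\,\mathbb I[t\ge u]$ and $t_+=\max\{t,0\}$. The constants $c,C$ and those in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Regret Bound of General-Sum Turn-Based Games}
\subsection{Algorithm and Main Theorem}
The algorithm keeps an accuracy parameter $\eta$, which is a power of $1/2$. Let $N(x)$ be the number of past visits to $x$, let $\hat P_x$ be the empirical outcome distribution, and let $O_x$ be the set of successor states seen so far. Put
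\[\beta=\big\lceil2(S+1)+2\ln(nSAK^2)\big\rceil,\qquad b(x)=\min\Big\{1,\frac{\beta}{\eta N(x)}\Big\}.\]
If $N(x)=0$, then $b(x)=1$ and $\hat P_x$ is the point mass at the zero payoff vector. Define
\[\oT_xg=\min\{1,\hat P_xg+b(x)\},\qquad \uT_xg=\max\{0,\hat P_xg-b(x)\}.\]
These operators are monotone, ignore states outside $O_x$, and differ by at most $2b(x)$. Below, every value function of player $i$ equals $y_i$ at a payoff vector $y$.

\paragraph{Punishments and duels} Define $\oU_i$ and $\uU_i$ by \eqref{eq:threat}, with $P_x$ replaced by $\oT_x$ and $\uT_x$ respectively. To \emph{punish} $i$, the other players choose actions that minimize $\oU_i$. In a \emph{duel} with $i$, player $i$ maximizes $\oU_i$ and the others minimize $\uU_i$. The duel is the action rule of \cite{DYWD21}.

\paragraph{Plans} Let $\zeta=\eta/((S+1)H)$, and let $\lceil\cdot\rceil_\zeta$ round up to a multiple of $\zeta$. Going backward, we build a set $F(s)\subseteq[0,1]^n$ of promised payoff vectors for each state. For each $x=(s,a)$ and each choice of vectors $w(s')\in F(s')$, $s'\in O_x$, form
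\[v_i=\min\Big\{1,\ \Big\lceil b(x)+\sum_y\hat P_x(y)y_i\Big\rceil_\zeta+\sum_{s'\in O_x}\big\lceil\hat P_x(s')w_i(s')\big\rceil_\zeta\Big\},\qquad i\in[n].\]
By construction,
\begin{equation}\label{eq:round}
\oT_xw_i\le v_i\le\oT_xw_i+\eta/H.
\end{equation}
We put $v$ into $F(s)$, with label $(a,w)$, if
\begin{equation}\label{eq:admit}
v_{I(s)}\ge\uU_{I(s)}(s,a')+15\eta\qquad\text{for all }a'\ne a.
\end{equation}
We keep one label per vector and call $(s,v)$ a \emph{node}.

A root node $(s_1,v)$ defines a \emph{plan} $\pi$. At a node with label $(a,w)$, the plan plays $a$. If the outcome is $s'\in O_x$, it moves to the node $(s',w(s'))$. An outcome that is a state outside $O_x$ is a \emph{surprise}, after which the plan plays fixed default actions.

\paragraph{Certificates} The pessimistic value of a node is $L_i(s,v)=\uT_xg$, where $g(s')=L_i(s',w(s'))$. The node is \emph{certified} if
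\begin{equation}\label{eq:cert}
L_{I(s)}(s,v)\ge\oU_{I(s)}(s,a')+2\eta\qquad\text{for all }a'\ne a.
\end{equation}

\paragraph{The played profile} The players follow the plan until the first of the following events. That event determines their play for the rest of the episode.
\begin{enumerate}
\item The owner of a certified node departs from the plan. The others punish that player.
\item An uncertified node $(s,v)$ with owner $i$ is reached. The players run a \emph{probe}. If some action $a'$ has $(\oU_i-\uU_i)(s,a')\ge6\eta$, the probe plays $a'$ and then a duel with $i$. Otherwise, the probe follows the plan to the end.
\item A surprise occurs. The players use default actions.
\end{enumerate}
Default actions are also used wherever these rules prescribe nothing.

\begin{algorithm}[!t]
\caption{Learning with Certified Threats}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\eta\leftarrow1/32$.
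\FOR{episode $k\in[K]$}
\STATE Compute $\oU_i$ and $\uU_i$ for all $i$, and then the sets $F(s)$.
\WHILE{$F(s_1)=\emptyset$}
\STATE $\eta\leftarrow\eta/2$, and recompute $\oU_i$, $\uU_i$ and $F$.
\ENDWHILE
\STATE Choose any $v\in F(s_1)$, compute $L$, and mark the certified nodes.
\STATE Play the profile $\sigma^k$ described above. Update $N$, $\hat P$ and $O$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The while loop always ends. Indeed, once $\eta\le1/K$ every bonus is $1$, and the all-ones vector satisfies \eqref{eq:admit} at every state.

\begin{Theorem}[Main Theorem 1: Logarithmic Nash Regret]\label{thm:upper}
In every game with margin $\Delta>0$, Algorithm~\ref{alg:main} satisfies
\[\E[\Reg(K)]\le\mathcal O\left(\frac{SA\,(S+\log(nSAK))}{\Delta^2}\log\frac{2H}{\Delta}\right).\]
With probability at least $1-1/K$, it uses $A\,(2SH/\Delta)^{\mathcal O(n)}$ arithmetic operations in every episode.
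\end{Theorem}

In particular, the bound holds with $\gap_{\min}$ in place of $\Delta$. We prove the theorem in three steps and defer the proofs of Lemmas \ref{lem:conc}--\ref{lem:feas} to the appendix.

\subsection{First Step: From Regret to Probes and Surprises}
Call a certified node \emph{sound} if its owner $i$, after departing there and being punished, can obtain at most the true value $V_i^\pi$ of following the plan from that node.

\begin{Lemma}\label{lem:split}
Suppose that all certified nodes are sound. Let $p$ be the probability that event 2 or event 3 occurs under the played profile $\sigma$. Then $\Expl(\sigma)\le2p$.
\end{Lemma}
\begin{proof}
Fix $i$ and a deterministic strategy $\sigma_i'$. Stop the play of $(\sigma_i',\sigma_{-i})$ at the end of the episode, at event 2 or 3, or just before a departure, whichever comes first. Until then the play follows $\pi$. So the value $V_i^\pi(h)$ at the stopped history $h$ has expectation $V_i^\pi$.

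At the end of the episode or at a departure, the conditional payoff of $i$ is at most $V_i^\pi(h)$. At event 2 or 3 it is at most $V_i^\pi(h)+1$, and this case has probability at most $p$. Hence $V_i^{\sigma_i',\sigma_{-i}}\le V_i^\pi+p$. Also $V_i^\sigma\ge V_i^\pi-p$, since the plays of $\sigma$ and $\pi$ agree outside events 2 and 3.
\end{proof}

The profile $\sigma$ never probes after a departure. A deviator therefore cannot steer the game toward a probe in order to exploit it.

\subsection{Second Step: Concentration Properties}
Let $P_x^i$ and $\hat P_x^i$ be the distributions obtained by replacing each payoff vector $y$ with $y_i$. Let $\mathcal E_k$ be the event that, at the start of each of the episodes $1,\dots,k$,
\[N(x)\,\KL(\hat P_x^i\,\|\,P_x^i)\le\beta\qquad\text{for all $i$ and all $x$ with $N(x)\ge1$}.\]

\begin{Lemma}\label{lem:conc}
We have $\mathbb P(\mathcal E_K)\ge1-1/K$. On $\mathcal E_k$, every $[0,1]$-valued function $g$ of the outcome that depends on payoff vectors through a single coordinate satisfies
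\[|\hat P_xg-P_xg|\le\eta\Var_{P_x}(g)+b(x)\qquad\text{for all }\eta\in(0,1].\]
\end{Lemma}

The remaining lemmas of this subsection hold in episode $k$ on $\mathcal E_k$, for every value of $\eta$ that the algorithm tries. Expectations refer to the true game. The next lemma absorbs all the variance terms into a single $\eta$, which is why Theorem~\ref{thm:upper} has no polynomial factor in $H$.

\begin{Lemma}\label{lem:sim}
Fix a player $i$, a deterministic profile $\sigma$ and a history $h_0$. Let $f$ assign a number in $[0,1]$ to each extension of $h_0$ whose further actions follow $\sigma$, with $f=y_i$ at finished histories. For an unfinished $h$, let $x(h)$ be the pair played, and let $f_h$ map the next outcome to the next value of $f$. Then
\begin{align}
V_i^\sigma(h_0)&\le f(h_0)+\eta+\E\sum_h\big(\oT_{x(h)}f_h-f(h)\big)_+,\label{eq:up}\\
V_i^\sigma(h_0)&\ge f(h_0)-\eta-\E\sum_h\big(f(h)-\uT_{x(h)}f_h\big)_+.\label{eq:down}
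\end{align}
The sums run over the unfinished histories visited from $h_0$ on.
\end{Lemma}

We write $\sum b$ for the sum of the bonuses along a play.

\begin{Lemma}[Threats]\label{lem:threat}
For every player $i$ and pair $x$:
\begin{enumerate}
\item[(a)] If the others punish $i$ after $x$, then $i$ obtains at most $\oU_i(x)+\eta$.
\item[(b)] $\uU_i(x)\le U_i(x)+\eta$.
\item[(c)] If $x$ is followed by a duel with $i$, then $\oU_i(x)-\uU_i(x)\le2\eta+4\,\E\sum b$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}[Plans]\label{lem:plan}
Suppose that the plan is followed from a node $(s,v)$. Then, for every $i$,
\[L_i(s,v)\le V_i^\pi(s,v)+\eta\qquad\text{and}\qquad v_i-L_i(s,v)\le3\eta+4\,\E\textstyle\sum b.\]
\end{Lemma}

\begin{Lemma}[Feasibility]\label{lem:feas}
If $17\eta\le\Delta$, then $F(s_1)\ne\emptyset$.
\end{Lemma}

We draw two consequences. First, every certified node is sound. By Lemma~\ref{lem:threat}(a), condition \eqref{eq:cert} and Lemma~\ref{lem:plan}, a departure to $a'$ yields at most
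\[\oU_i(s,a')+\eta\le L_i(s,v)-\eta\le V_i^\pi(s,v).\]
Second, $\eta$ is halved only when $17\eta>\Delta$. So on $\mathcal E_k$, the value $\eta_k$ used in episode $k$ exceeds $\Delta/34$.

\subsection{Third Step: Clipping and Peeling}
Let $\tilde b(x)=\clip[b(x)\,|\,\eta/(2H)]$.

\begin{Lemma}[Every Probe Is Informative]\label{lem:probe}
On $\mathcal E_k$, conditionally on the history up to the start of a probe, the probe satisfies $\E\sum\tilde b\ge\eta/2$.
\end{Lemma}
\begin{proof}
If the probe is a duel, Lemma~\ref{lem:threat}(c) gives $\E\sum b\ge\eta$. Otherwise, take an action $a'$ that violates \eqref{eq:cert}. Since $(\oU_i-\uU_i)(s,a')<6\eta$, condition \eqref{eq:admit} gives
\[v_i-L_i(s,v)>\uU_i(s,a')+15\eta-\oU_i(s,a')-2\eta>7\eta.\]
Lemma~\ref{lem:plan} then gives $\E\sum b\ge\eta$ again. Clipping removes at most $\eta/(2H)$ from each of at most $H$ terms.
\end{proof}

\begin{Lemma}[Peeling Argument]\label{lem:peel}
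Fix $\eta$. On every run, the sum of $\tilde b$ over all steps of all episodes with $\eta_k=\eta$ is at most $(2SA\beta/\eta)\log_2(8H/\eta)$.
\end{Lemma}
\begin{proof}
Fix $x$ and put $m=\beta/\eta\ge1$. A pair is visited at most once per episode, so different visits have different counts $N(x)$. The counts $N\le m$ contribute at most $2m$. The counts in $(2^jm,2^{j+1}m]$ number at most $2^{j+1}m$ and have bonus at most $2^{-j}$, so they also contribute at most $2m$. The bonus is clipped to zero once $N>2Hm/\eta$. Hence only $\lceil\log_2(2H/\eta)\rceil$ of these intervals contribute. Summing over $x$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The event $\mathcal E_k$ is determined before episode $k$. The episodes in which it fails contribute at most $1$ to the expected regret. On $\mathcal E_k$, Lemma~\ref{lem:split} applies.

Each triple $(s,a,s')$ is a surprise at most once, so there are at most $S^2A$ surprises. By Lemma~\ref{lem:probe}, the conditional probability of a probe in episode $k$ is at most $2/\eta_k$ times the conditional expectation of $\sum\tilde b$ in that episode. We group the episodes by the value of $\eta_k$ and apply Lemma~\ref{lem:peel}:
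\begin{equation}\label{eq:final}
\E[\Reg(K)]\le1+2S^2A+\sum_{\eta=2^{-j}\in(\Delta/34,\,1/32]}\frac{8SA\beta}{\eta^2}\log_2\frac{8H}{\eta}.
\end{equation}
The terms grow at least geometrically as $\eta$ decreases, which gives the regret bound.

To compute $F(s)$, add the successors in $O_x$ one at a time. Keep only the distinct partial sums, capped at $1$, with one witness for each. These sums and the sets $F(s')$ lie in a grid of size $(1/\zeta+1)^n$. Each successor therefore costs at most $(1/\zeta+1)^{2n}$ vector operations. On $\mathcal E_K$ we have $1/\zeta\le34(S+1)H/\Delta$. The remaining computations are backward inductions over states or nodes.
\end{proof}

\paragraph{Keeping the worst-case rate} Suppose that we switch to a $\sqrt K$-regret algorithm, such as that of \cite{LYBJ21}, as soon as $\eta<K^{-1/4}$. The argument for \eqref{eq:final} bounds the expected regret before the switch by $\widetilde{\mathcal O}(S^2A\sqrt K)$ in every game. On $\mathcal E_K$, no switch occurs if $\Delta\ge34K^{-1/4}$.

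\paragraph{Connection with the backward-induction value} The regret in \cite{DYWD21} compares the played value with the equilibrium value $V^*$. In general-sum games, this quantity has no logarithmic bound with a polynomial coefficient.

To see this, define the \emph{chain} of length $\ell$ with hidden bit $z$. Two players alternately own the states $c_1,\dots,c_\ell$. At $c_j$ there are two actions.
\begin{itemize}
\item Action $0$ stops, with mean payoff $1/8$ to the owner and $0$ to the other player.
\item Action $1$ moves to $c_{j+1}$ with probability $1/2$. Otherwise it stops, paying $0$ to the owner and $1$ to the other player.
\end{itemize}
The state $c_{\ell+1}$ has one action, which pays $z$ to both players.

Backward induction plays $z$ at every $c_j$ with $j\le\ell$. Moreover, the non-owner of $c_j$ has value $0$ if $z=0$ and at least $1/2$ if $z=1$. Indeed, given this statement about the values at $c_{j+1}$, action $1$ is worth $0$ or at least $1/4$ to the owner of $c_j$. In particular, $\gap_{\min}\ge1/8$. However, no profile reaches $c_{\ell+1}$ with probability above $2^{-\ell}$.

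\begin{Proposition}\label{prop:chain}
For every learner and every $H\ge3$, there is a two-player game with $S=H$, $A=2$ and $\gap_{\min}\ge1/8$ in which
\[\E\sum_{k=1}^K\max_i\big|V_i^*-V_i^{\sigma^k}\big|\ge\frac1{16}\min\{K,2^{H-2}\}.\]
\end{Proposition}
\begin{proof}
Take the two chains of length $\ell=H-1$, and consider the non-owner of $c_1$. The value of a fixed profile differs by at most $2^{-\ell}\le1/4$ between the two games. So its errors in the two games sum to at least $1/4$. Over the first $K'=\min\{K,2^{\ell-1}\}$ episodes, the two transcripts have total variation distance at most $1/2$. The two expected total errors therefore sum to at least $K'/8$.
\end{proof}

\section{Regret Lower Bounds for Two Players}
In this section and the next, payoffs are independent Bernoulli variables with the stated means.

\begin{Theorem}[Main Theorem 2: The Coefficient of $\log K$]\label{thm:lower}
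Let $S\ge4$, $A\ge3$, $0<\Delta_0\le1/32$ and $K\ge C(SA/\Delta_0^2)^5$. For every learner, there is a two-player game with $S$ states, at most $A$ actions per state, horizon $\mathcal O(1+\log_AS)$ and margin at least $\Delta_0$ in which
\[\E[\Reg(K)]\ge c\,\frac{SA\log K}{\Delta_0^2}.\]
\end{Theorem}

In an MDP, testing an action with gap $\Delta$ costs $\Delta$ per sample. Here, a threat that deters one player by $\Delta$ can cost the other player a constant each time it is tested. The next theorem shows that the square remains when no such threat is needed to obtain a strict equilibrium.

\begin{Theorem}[Main Theorem 3: The Squared Gap Is Necessary]\label{thm:square}
Let $0<g\le1/32$ and $K\ge g^{-4}$. For every learner, there is a two-player game with $S=3$, $A=4$, $H=2$ and $\gap_{\min}\ge g$ in which $\E[\Reg(K)]\ge c/g^2$.
\end{Theorem}

Both proofs are in Appendix~\ref{app:lower}.

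\section{Computational Lower Bound for Many Players}
Call a learner \emph{efficient} if it runs in time $\mathrm{poly}(n,S,A,H,K)$ and its profiles can be sampled at any history within that time.

\begin{Theorem}[Main Theorem 4: Hardness of Using the Gap]\label{thm:hard}
Fix $\alpha>0$. Suppose that an efficient learner satisfies
\[\E[\Reg(K)]\le\mathrm{poly}(n,S,A,H,1/\gap_{\min})\,K^{1/2-\alpha}\]
in all games with $\gap_{\min}>0$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{Theorem}

\subsection{First Step: Hiding an Assignment}
Take a 3-CNF formula with $d$ variables and $m$ clauses, where the literals of each clause use distinct variables. Let $K$ be a perfect square, to be chosen later, and put
\[\epsilon=\frac1{20\sqrt K},\qquad \ell=\lceil\log_2(20K)\rceil,\qquad\gamma=\frac{\epsilon}{48dm}.\]
For $z\in\{0,1\}^d$ and $\xi\in\{-1,0,1\}$, we define a game $G(z,\xi)$. It has one player per clause, a \emph{setter} and a \emph{helper}. Payoffs that are not mentioned are zero.

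\begin{itemize}
\item The clause players move in order. Each may continue or take one of two exits. The exits stop the game and pay that player means $(1+\xi\epsilon)/(4d)$ and $(1-\xi\epsilon)/(4d)$.
\item If all of them continue, the game moves to a uniformly random state among $u_1,\dots,u_d$. The setter owns these states.
\item Action $0$ at $u_j$ stops. It pays mean $3/8$ to the setter and mean $1/2$ to each clause that contains variable $j$ negatively.
\item Action $1$ at $u_j$ stops with probability $1/2$. In that case it pays mean $1/2+\xi\epsilon$ to the setter and $1$ to each clause that contains variable $j$ positively. Otherwise, it enters a chain of length $\ell$ with hidden bit $z_j$. The helper and the setter play this chain, and the helper moves first.
\end{itemize}

Suppose that $z$ satisfies the formula. In backward induction, action $1$ at $u_j$ is worth $1/4+\xi\epsilon/2$ to the setter if $z_j=0$, and at least $1/2+\xi\epsilon/2$ if $z_j=1$. So the setter plays $z_j$. Going backward through the clause players, each obtains at least $1/(2d)$ by continuing, and therefore continues. Thus $\gap_{\min}\ge1/(16d)$.

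\subsection{Second Step: Decoding a Profile}
Fix $z$, and let $\Expl_\pm$ denote $\Expl$ in $G(z,\pm1)$. Only one history of positive transition probability leads to $u_j$. Let $p_j$ be the probability that a profile $\sigma$ plays action $1$ there.

\begin{Lemma}\label{lem:decode}
If $\Expl_+(\sigma)+\Expl_-(\sigma)\le\gamma$, then $\min\{p_j,1-p_j\}\le1/12$ for all $j$, and rounding $(p_j)_j$ gives a satisfying assignment.
\end{Lemma}
\begin{proof}
Let $q$ be the probability that the game ends by an exit of a given clause player. Each exit is worse than the other by $\epsilon/(2d)$ in one of the two games. Hence $q\epsilon/(2d)\le\gamma$, that is, $q\le1/(24m)$. So all clause players continue with probability at least $1/2$.

The setter's advantage for action $1$ at $u_j$ differs by $\epsilon$ between the two games. In one of them it has absolute value at least $\epsilon/2$. Switching to the better action there gains at least $\frac1{2d}\cdot\frac\epsilon2\cdot\min\{p_j,1-p_j\}$. Hence $\min\{p_j,1-p_j\}\le4d\gamma/\epsilon\le1/12$.

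Finally, suppose that the rounded assignment violates a clause. That clause's player obtains at most $3\cdot\frac1{12}\cdot\frac1{2d}=\frac1{8d}$ by continuing, and at least $1/(4d)$ by the better exit. Switching gains at least $1/(16d)>\gamma$, a contradiction.
\end{proof}

\subsection{Third Step: Simulating without the Assignment}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The game has size polynomial in $d$, $m$ and $\log K$, and $K\gamma=\sqrt K/(960dm)$. So we can choose $K=\mathrm{poly}(d,m)$ for which the assumed regret bound, at gap $1/(16d)$, is at most $K\gamma/16$.

Run the learner on the known game $G(0,0)$. For every episode and every $j$, sample its action at $u_j$ a total of $\mathcal O(\log(2d))$ times and take the majority. Accept if one of the $K$ resulting assignments satisfies the formula. This takes polynomial time and never accepts an unsatisfiable formula.

Now let $z$ be a satisfying assignment, and let $R_\pm=\sum_k\Expl_\pm(\sigma^k)$, viewed as functions of the transcript. By Markov's inequality, the event $R_\pm\ge K\gamma/2$ has probability at most $1/8$ in $G(z,\pm1)$.

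Each episode contains at most one payoff whose mean depends on $\xi$. So the KL divergence of the transcript in $G(z,\pm1)$ from that in $G(z,0)$ is at most $4K\epsilon^2=1/100$. The games $G(z,0)$ and $G(0,0)$ differ only at the ends of the chains. By Pinsker's inequality, the transcripts in $G(z,\pm1)$ and $G(0,0)$ have total variation distance at most $\sqrt{1/200}+K2^{-\ell}<1/8$.

Therefore $R_++R_-<K\gamma$ with probability at least $1/2$ in the simulation. In that case some episode satisfies the hypothesis of Lemma~\ref{lem:decode}. By Hoeffding's inequality, the majority votes recover its rounded assignment with probability at least $1/2$. Repeating the procedure places 3-SAT in $\mathsf{RP}$.
\end{proof}

\section{Conclusion}
General-sum turn-based stochastic games with a positive margin admit logarithmic Nash regret. The optimal coefficient of $\log K$ is $SA/\Delta^2$ up to a factor $\log(2H/\Delta)$. This rate is attainable in polynomial time for a fixed number of players, and not in general unless $\mathsf{NP}=\mathsf{RP}$.

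Our learner observes all payoffs, and its profiles use memory and need not be subgame perfect. We do not know whether Markov profiles or private payoff observations allow the same rate. We also leave open whether the additive $S^2A/\Delta^2$ term is necessary, and whether the coefficient of $\log K$ can be linear in $1/\gap_{\min}$ after an additive cost quadratic in it.

\appendix
\section{Proofs of the Concentration Properties}
\subsection{Proof of Lemma \ref{lem:conc}}
We use the following theorem of \cite{Agr20}. If $\hat p$ is the empirical distribution of $N$ independent draws from a distribution $p$ on $r$ symbols, then
\[\E\exp\big(t\,\KL(\hat p\|p)\big)\le(1-t/N)^{-(r-1)}\qquad\text{for }0\le t<N.\]
With $t=N/2$ and $r=S+2$, Markov's inequality gives
\[\mathbb P\big(N\,\KL(\hat p\|p)>\beta\big)\le2^{S+1}e^{-\beta/2}\le\frac1{nSAK^2}.\]
Draw the outcomes of each pair in advance. A union bound over $i$, $x$ and $N\le K$ proves the first claim.

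The second claim is trivial if $b(x)=1$. Otherwise, let $i$ be the coordinate on which $g$ depends, and let $u=\pm\eta(g-P_xg)$. The variational formula for the KL divergence and the inequality $e^u\le1+u+u^2$ for $|u|\le1$ give
\[\hat P_xu\le\KL(\hat P^i_x\|P^i_x)+\ln P_xe^u\le\frac{\beta}{N(x)}+\eta^2\Var_{P_x}(g).\]
Divide by $\eta$. \qed

\subsection{Proof of Lemma \ref{lem:sim}}
Let $\psi(t)=t+\eta(1-t^2)$. On $[0,1]$ it is nondecreasing and $1$-Lipschitz, and $t\le\psi(t)\le t+\eta$. Fix $h$ and write $x=x(h)$. Lemma~\ref{lem:conc} and $P_xf_h\le1$ give $P_xf_h\le\oT_xf_h+\eta\Var_{P_x}(f_h)$. Therefore
\[P_x\psi(f_h)=\psi(P_xf_h)-\eta\Var_{P_x}(f_h)\le\psi(\oT_xf_h)\le\psi(f(h))+\big(\oT_xf_h-f(h)\big)_+.\]
Sum this inequality along the play and take expectations. Since $\psi(y_i)\ge y_i$ and $\psi(f(h_0))\le f(h_0)+\eta$, we obtain \eqref{eq:up}. For \eqref{eq:down}, apply the same argument to $1-f$ and the payoff $1-y_i$, using $\oT_x(1-g)=1-\uT_xg$. \qed

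\subsection{Proof of Lemma \ref{lem:threat}}
Each part applies Lemma~\ref{lem:sim} to a play that begins with $x$.

(a) Fix a deterministic strategy of $i$, and let $f(h)=\oU_i(x(h))$. The others attain the minimum in the definition of $\oU_i$, and $i$ cannot exceed the maximum. So $f_h\le\oU_i$ on outcomes, and $\oT_{x(h)}f_h\le f(h)$. Now apply \eqref{eq:up}.

(b) Let $i$ maximize $\uU_i$, and let the others minimize the true $U_i$. The resulting payoff of $i$ is at most $U_i(x)$. With $f(h)=\uU_i(x(h))$ we have $f_h\ge\uU_i$ on outcomes, so $f(h)\le\uT_{x(h)}f_h$. Now apply \eqref{eq:down}.

(c) Let $V$ be the expected payoff of $i$ in the duel. First take $f(h)=\oU_i(x(h))$. Player $i$ attains the maximum, and the others cannot go below the minimum. So $f_h\ge\oU_i$, and
\[f(h)\le\oT_{x(h)}f_h\le\uT_{x(h)}f_h+2b(x(h)).\]
By \eqref{eq:down}, $V\ge\oU_i(x)-\eta-2\,\E\sum b$. Next take $f(h)=\uU_i(x(h))$. Symmetrically $f_h\le\uU_i$, so $\oT_{x(h)}f_h\le f(h)+2b(x(h))$. By \eqref{eq:up}, $V\le\uU_i(x)+\eta+2\,\E\sum b$. Combining the two bounds proves the claim. \qed

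\subsection{Proof of Lemma \ref{lem:plan}}
The operators ignore states outside $O_x$. So the values of $f$ after a surprise do not affect the residual at any node. Write $V=V_i^\pi(s,v)$. We apply Lemma~\ref{lem:sim} three times.
\begin{itemize}
\item Take $f=L_i$ at nodes, and $f=0$ at unfinished histories after a surprise. All residuals in \eqref{eq:down} vanish, so $V\ge L_i(s,v)-\eta$.
\item Take $f$ to be the promise to $i$ at nodes, and $f=0$ at unfinished histories after a surprise. By \eqref{eq:round}, each residual in \eqref{eq:down} is at most $2b+\eta/H$. So $V\ge v_i-2\eta-2\,\E\sum b$.
\item Take $f=L_i$ at nodes, and $f=1$ at unfinished histories after a surprise. Each residual in \eqref{eq:up} is at most $2b$, so $V\le L_i(s,v)+\eta+2\,\E\sum b$.
\end{itemize}
The first bound is the first claim. The other two give the second claim. \qed

\subsection{Proof of Lemma \ref{lem:feas}}
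Let $\pi^\circ$ attain the maximum in the definition of $\Delta$. On histories whose actions follow $\pi^\circ$, define $f^i$ backward by $f^i(h)=\oT_{x(h)}f^i_h$. By \eqref{eq:up}, $f^i(h)\ge V_i^{\pi^\circ}(h)-\eta$.

Let $h$ have positive probability under $\pi^\circ$ and end in a state $s$. We claim that some $v\in F(s)$ has $v_i\ge f^i(h)$ for all $i$. The proof is by backward induction on the level.

Let $x=(s,\pi^\circ(h))$. Every $s'\in O_x$ has been observed, so almost surely $P_x(s')>0$. The induction hypothesis therefore supplies $w(s')\in F(s')$ with $w_i(s')\ge f^i_h(s')$ for all $i$. By \eqref{eq:round} and monotonicity, the vector $v$ formed from $w$ satisfies $v_i\ge f^i(h)$. For the owner $i=I(s)$ and any $a'\ne\pi^\circ(h)$, Lemma~\ref{lem:threat}(b) gives
\[v_i\ge V_i^{\pi^\circ}(h)-\eta\ge U_i(s,a')+\Delta-\eta\ge\uU_i(s,a')+\Delta-2\eta\ge\uU_i(s,a')+15\eta.\]
So $v\in F(s)$. The claim for the initial history is the lemma. \qed

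\section{Proofs of the Regret Lower Bounds}\label{app:lower}
For $p,q\in[3/16,13/16]$, the Bernoulli divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le7(p-q)^2.
\end{equation}
Transcripts include the learner's internal randomness.

\subsection{Proof of Theorem \ref{thm:lower}}
\paragraph{Construction} Let $\delta=2\Delta_0\le1/16$ and $\epsilon=K^{-1/2}\le\delta$. Arrange $S-3$ states in a balanced $A$-ary tree owned by player 1. Its
\[M=(S-3)(A-1)+1\ge SA/6\]
leaf actions stop the game, and we call them \emph{arms}. The other three states are as follows, where pairs denote mean payoffs.
\begin{itemize}
\item At $s_1$, player 1 may \emph{stop} with $(1/2,0)$ or \emph{pass} to $s_2$.
\item At $s_2$, player 2 may \emph{stop} with $(1,1/2)$, \emph{pass} to $s_3$, or \emph{fight}. Fighting enters the tree with probability $1/2$, and otherwise stops with $(1/2,0)$.
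\item At $s_3$, player 1 may \emph{fight}, which enters the tree, or take one of two exits. Exit $\pm$ stops with $(3/4\pm\xi\epsilon,1)$.
\end{itemize}
In game $0$, we have $\xi=1$ and every arm pays $(1/2-\delta,1/2+\delta)$. In game $j\in[M]$, we have $\xi=-1$ and arm $j$ instead pays $(1/2+\delta,1/2-\delta)$.

In game $0$, stopping at $s_1$ witnesses margin at least $\delta/2$, because fighting at $s_2$ holds player 1 to $1/2-\delta/2$. In game $j$, passing at $s_1$ and stopping at $s_2$ witnesses margin at least $\delta$, because arm $j$ holds player 2 to at most $1/2-\delta$ after either deviation.

\paragraph{The cost of each behavior} For a profile, let $p_1$ and $p_2$ be the unconditional probabilities of the action \emph{stop} at $s_1$ and at $s_2$. Let $e_\pm$ be the probabilities of the exits, and let $q$ be the probability of a fight. These five numbers sum to $1$.

In game $0$, a fighter gains at least $1/8$ by stopping or taking the better exit instead. Player 2 gains at least $\delta$ by passing instead of stopping. In game $j$, player 1 can guarantee $1/2+\delta/2$ after passing at $s_1$. Hence
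\[\Expl_0\ge\max\{q/16,\ \delta p_2,\ 2\epsilon e_-\},\qquad \Expl_j\ge\max\{\delta p_1/2,\ 2\epsilon e_+\}.\]
It follows that $1-(p_1+e_+)\le3\Expl_0/\epsilon$ and $p_1+e_+\le3\Expl_j/\epsilon$.

\paragraph{Change of measure} Let $R$ be the largest expected regret among these games. If $R>K^{1/4}$, the assumption on $K$ already gives the theorem. So suppose that $R\le K^{1/4}$. Let $Z$ be the average of $p_1+e_+$ over the $K$ played profiles. Markov's inequality gives
\[\mathbb P_0(Z\le1/2)+\mathbb P_j(Z>1/2)\le12K^{-1/4}.\]
By the Bretagnolle--Huber inequality, the left side is at least $\frac12e^{-\KL(\mathbb P_0\|\mathbb P_j)}$. Let $N_j$ count the plays of arm $j$. The chain rule and \eqref{eq:kl} now give
\[\tfrac14\ln K-\ln24\le\KL(\mathbb P_0\|\mathbb P_j)\le56\delta^2\,\E_0N_j+28K\epsilon^2=56\delta^2\,\E_0N_j+28.\]
If $C$ is large enough, then $\E_0N_j\ge\ln K/(448\delta^2)$ for every $j$. Playing an arm requires a fight, so
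\[R\ge\frac1{16}\sum_{j=1}^M\E_0N_j\ge c\,\frac{SA\log K}{\Delta_0^2}.\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:square}}
\paragraph{Construction} Let $\delta=2g\le1/16$, $\epsilon=\delta^2$ and $\xi\in\{+1,-1\}$. Player 1 goes left, goes right, or takes one of two exits. Exit $\pm$ pays $(3/4-\delta\pm\xi\epsilon,0)$. On either side, player 2 may \emph{keep}, which pays $(3/4,1/2)$, or \emph{take}. Taking pays $(0,1/2+\xi\delta)$ on the left and $(0,1/2-\xi\delta)$ on the right.

In backward induction, player 2 keeps on exactly one side, and player 1 goes to that side. Thus $\gap_{\min}=\delta-\epsilon\ge g$.

\paragraph{The cost of information} For a profile, let $t$ be the probability of taking. Let $k_{\rm L}$ and $k_{\rm R}$ be the probabilities of keeping on each side, and let $e_\pm$ be the probabilities of the exits. Let $\Gamma=\Expl_++\Expl_-$, where the subscript is the sign of $\xi$.

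Keeping on a given side loses $\delta$ in one of the two games. A given exit loses $2\epsilon$ in one of the two games. Hence
\[\delta(k_{\rm L}+k_{\rm R})\le\Gamma,\qquad2\epsilon(e_++e_-)\le\Gamma.\]
By always taking the better exit, player 1 gains at least $t/2-\delta(k_{\rm L}+k_{\rm R})$. So $t\le4\Gamma$. Adding these three bounds gives
\[1\le\Big(4+\frac1\delta+\frac1{2\epsilon}\Big)\Gamma\le\frac{\Gamma}{\epsilon}.\]

\paragraph{Change of measure} Let $\rho=1/(280\delta^2)$, and let $\tau$ be the first $k$ with $\sum_{l\le k}\Gamma(\sigma^l)\ge\rho$. Since $\Gamma\ge\epsilon$, we have $\tau-1<\rho/\epsilon$, and so $\tau\le K$.

Stop the transcript when $\sigma^\tau$ has been chosen but not yet played. The probabilities of taking in the earlier episodes sum to at most $4\rho$. By the chain rule and \eqref{eq:kl}, the divergence between the two stopped transcripts is at most
\[28\delta^2\cdot4\rho+28\epsilon^2\cdot\frac\rho\epsilon=140\delta^2\rho=\frac12.\]
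By Pinsker's inequality, their total variation distance is at most $1/2$.

The quantities $R_\pm=\sum_{k\le\tau}\Expl_\pm(\sigma^k)$ are nonnegative functions of the stopped transcript, and $R_++R_-\ge\rho$. Therefore $\E_+R_++\E_-R_-\ge\rho/2$. One of the two games has expected regret at least $\rho/4=1/(4480g^2)$. \qed

\end{document}
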